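\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\dtv}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\CC}{\mathcal{C}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{A short proof that local random quantum circuits converge to the Porter-Thomas distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fixed output probability of a Haar random unitary follows the Porter-Thomas distribution. Sen and Hunter-Jones proved that if a brickwork random circuit on $n$ qubits forms a $2^{-nk}$-approximate $k$-design, then each of its output probabilities is within $O(\sqrt{\log(k)/k})$ of this distribution in total variation distance. We give a short, elementary proof of their theorem, with the stronger bound $O(1/k)$. Apart from the design property, it uses only that the circuit ends with an independent Haar random two-qubit gate. Combined with the known design depth, it shows that brickwork circuits of depth $O(n^{m+1})$ reach distance $O(1/n^m)$, for any $m\ge0$. The proof works with the complex amplitude in place of the probability, and its two main steps are a Taylor expansion and Jensen's inequality.
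\end{abstract}

\section{Introduction}

Random circuit sampling experiments are usually analyzed under the assumption that the output probabilities of a random circuit look like those of a Haar random unitary, that is, that they are \emph{Porter-Thomas} distributed \cite{Boi18,Aru19}. What is known about circuits of polynomial depth comes mostly from moments, since such circuits form approximate unitary designs \cite{BHH16,BH26}. Moments suffice to show that ideal circuits pass the linear cross-entropy test \cite{HH26}. They cannot by themselves control total variation (TV) distance, because a discrete distribution can share any finite number of moments with a continuous one. Sen and Hunter-Jones \cite{SH26} and Hung \cite{Hun26} recently overcame this obstacle by also using the randomness of individual gates. Both arguments require substantial analysis, which raises the following question.
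\begin{center}
\emph{Is there an elementary reason why a design that ends with \\ a Haar random gate has Porter-Thomas statistics?}
\end{center}
We show that convexity is such a reason, and that it also gives a faster rate.

\begin{theorem}\label{thm:main}
Let $n\ge2$, $d=2^n$, $k\ge2$ and $b\in\{0,1\}^n$. Let $U=G_*C$, where $C$ is a random unitary and $G_*$ is an independent Haar random $\SU(4)$ gate on a fixed pair of qubits. Assume that $U$ forms a $d^{-k}$-approximate $k$-design in diamond norm. Let $P=|\langle b|U|0^n\rangle|^2$, and let $Q$ be the same quantity for a Haar random element of $\SU(d)$. Then
\begin{equation}\label{eq:main}
\dtv(P,Q)\le \frac{631}{k}\,.
\end{equation}
In particular, this holds for every brickwork ensemble $\CC(l)$ that forms such a design. For $U\sim\CC(l)$ with any $l\ge1$, we have $\dtv(P,Q)=O(n/l)$, so depth $O(n^{m+1})$ suffices for distance $O(1/n^m)$, for any $m\ge0$.
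\end{theorem}

Since $1/k\le\sqrt{\log(k)/k}$ for $k\ge2$, this contains the main theorem of \cite{SH26}, which gives distance $O(\sqrt{\log(k)/k})$ under the same design hypothesis and reaches $O(1/n^m)$ at depth $O(n^{2m+1}\log n)$. Our proof of Eq.~\eqref{eq:main} is self-contained. As in \cite{SH26}, the theorem of Baer and Haah \cite{BH26} is used to translate $k$ into a depth.

We compare with the two earlier proofs. Sen and Hunter-Jones split the characteristic function of $P$ into three frequency ranges. They treat low frequencies by Taylor expansion, intermediate ones by the Hadamard three-circle theorem, and high ones by mollification. The last step needs an inverse moment bound, which they obtain from an iteration over the final two layers of the circuit and a concentration estimate for designs. We keep three of their ingredients: the Taylor expansion, the mollifier $(\sin x/x)^4$, and conditioning on all gates but one. We need neither the three-circle theorem nor the inverse moment bound.

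Hung \cite{Hun26} proves the bound $O(k^{-1/2}+\eps)$ for strong $k$-designs with relative error $\eps$ that are invariant under unitaries on one output qubit. For brickwork circuits he deduces distance $n^{-m}$ at depth $O(n^{2m+1}\log^7n)$. He too conditions on a final gate, and he avoids inverse moments by setting aside the mass near zero. The main work in his proof is an approximate Chebyshev--Markov--Stieltjes inequality, together with pointwise estimates for the Christoffel function of a beta distribution. We use no orthogonal polynomials. On the other hand, we need invariance on two qubits, so we do not recover his one-qubit theorem. He also obtains error $2^{-\Omega(k)}+O(\eps\log(2/\eps))$ from invariance on $\log k+O(1)$ qubits.

Smoothing by a kernel with compactly supported Fourier transform is classical \cite{Ess45}, and is a standard way to exploit matching moments \cite{DKN10}; see also \cite{KM13} for the passage from moments to characteristic functions. It is also well known that shape constraints such as log-concavity can upgrade weak convergence to convergence in TV distance \cite{Mec06,CS09}. The particular inequality we use, Lemma~\ref{lem:jensen}, is elementary, but we do not know of an earlier appearance.

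\subsection{Technical Overview}

We study the rescaled amplitude $Z=\sqrt d\,\langle b|U|0^n\rangle$ and its Haar counterpart $Z'$ as random points of the plane. We add to each an independent centered noise $W$ of variance $\sigma^2=O(1/k)$, whose characteristic function vanishes at frequencies above $\sqrt k$. Two observations then give the theorem.

The first is that amplitudes have Gaussian-type moments. The Taylor series for the characteristic function of the exponential distribution has a finite radius of convergence, which is what creates the intermediate frequency range in \cite{SH26}. The series for a Gaussian converges everywhere. For amplitudes, the design property therefore controls every frequency that survives the smoothing, and we obtain (Lemma~\ref{lem:smoothed})
\[
\dtv(Z+W,Z'+W)=O(1/k)\,.
\]

The second is that, once $C$ is fixed, the density of $Z$ is a convex nonincreasing function $F$ of $|z|^2$. By Jensen's inequality, the density of $Z+W$ is then at least $F(|z|^2+\sigma^2)$. This lower bound accounts for all of the probability except the mass of a disk of radius $\sigma$, so (Corollary~\ref{cor:unsmooth})
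\[
\dtv(Z,Z+W)\le\Pr[\,|Z|\le\sigma\,]\,.
\]
No derivative of the density is estimated. The disk has the same scale as the noise, so the first observation already bounds its mass by $O(1/k)$.

We do not claim that the rate $1/k$ is optimal. Our argument also says nothing about sublinear depth or noisy circuits, two questions raised in \cite{SH26}.

\section{Preliminaries}\label{sec:prelim}

For random variables $X,Y$ we write $\dtv(X,Y)=\sup_A(\Pr[X\in A]-\Pr[Y\in A])$, where $A$ ranges over Borel sets. We identify $\mathbb C$ with $\mathbb R^2$, write $t\cdot z=\mathrm{Re}(\bar tz)$, and let $dz$ denote area. The characteristic function of a complex random variable $V$ is $\varphi_V(t)=\E\, e^{it\cdot V}$. Following \cite{SH26,Hun26}, we call the law of $Q$, which is $\mathrm{Beta}(1,d-1)$, the Porter-Thomas distribution.

\begin{definition}[Approximate designs]
A random unitary $U$ forms an $\eps$-approximate $k$-design if the channel $\rho\mapsto\E[U^{\otimes k}\rho\, U^{\dagger\otimes k}]$ is within $\eps$, in diamond norm, of the same channel for the Haar measure on $\SU(d)$.
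\end{definition}

\begin{definition}[Brickwork circuits]
Place an even number $n$ of qubits on a ring. A circuit from $\CC(l)$ has $l$ layers of independent Haar random $\SU(4)$ gates. Odd layers act on the pairs $(1,2),\dots,(n-1,n)$, and even layers on the pairs $(2,3),\dots,(n,1)$.
\end{definition}

A brickwork circuit has the form $G_*C$ required in Theorem~\ref{thm:main}: take $G_*$ to be any gate of the last layer.

\begin{theorem}[{\cite[Theorem 1.3(3) and Lemma 1.4]{BH26}}]\label{thm:design}
There is an absolute constant $c$ such that, for all $k\ge1$ and $0<\eps<1$, the ensemble $\CC(l)$ is an $\eps$-approximate $k$-design whenever $l\ge c\,(nk+\log(1/\eps))$.
\end{theorem}

Baer and Haah derive this from a spectral gap for the open chain. Closing the chain multiplies the moment operator of two layers by an orthogonal projector that fixes the Haar-invariant vectors. This cannot decrease the gap, so the statement holds on the ring as well.

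\subsection{Amplitudes and the mollifier}

From now on $U=G_*C$ is as in Theorem~\ref{thm:main}, $Z=\sqrt d\,\langle b|U|0^n\rangle$, and $Z'$ is the same quantity for a Haar random unitary.

A coordinate $u_1$ of a uniformly random unit vector in $\mathbb C^D$ has a uniform phase, independent of $|u_1|^2\sim\mathrm{Beta}(1,D-1)$ \cite{ZS00}. Hence, for $r>0$ and $D\ge3$, the variable $\sqrt r\,u_1$ has density $F_{D,r}(|z|^2)$ on $\mathbb C$, where
\begin{equation}\label{eq:F}
F_{D,r}(x)=\frac{D-1}{\pi r}\Big(1-\frac xr\Big)_+^{D-2},\qquad x\ge0\,.
\end{equation}
This function is convex and nonincreasing. We apply Eq.~\eqref{eq:F} twice.

\begin{itemize}
\item The Haar amplitude $Z'$ has density $F_{d,d}(|z|^2)\le1/\pi$. Its moments are
\begin{equation}\label{eq:haar}
\E|Z'|^{2j}=\frac{j!\,d^j}{d(d+1)\cdots(d+j-1)}\le j!\,.
\end{equation}
\item Write $b=(b_*,\bar b)$, where $b_*$ consists of the two bits on which $G_*$ acts. Define $v\in\mathbb C^4$ by $v_y=\langle y,\bar b|C|0^n\rangle$, so that $Z=\sqrt d\,(G_*v)_{b_*}$. Given $C$, the vector $G_*v$ is uniform on the sphere of radius $\|v\|$. Thus, given $C$, either $Z=0$ or $Z$ has density $F_{4,\,d\|v\|^2}(|z|^2)$.
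\end{itemize}
In particular, the laws of $Z$ and $Z'$ are invariant under rotations of the plane.

Next we define the noise. Let $\xi_1,\xi_2$ be independent real random variables with density $\frac3{2\pi}(\sin x/x)^4$. They have mean zero and variance $\frac3{2\pi}\int_{\mathbb R}x^{-2}\sin^4x\,dx=\frac34$. Their characteristic function is a multiple of the fourfold convolution of the indicator of $[-1,1]$, so it vanishes outside $[-4,4]$. Let $W=\sqrt{32/k}\,(\xi_1+i\xi_2)$, independent of everything else. Then
\begin{equation}\label{eq:W}
\E W=0\,,\qquad \sigma^2:=\E|W|^2=\frac{48}k\,,\qquad \varphi_W(t)=0\ \text{ for }|t|^2>k\,.
\end{equation}

\section{Combined bound}

We first assemble the theorem from the two estimates of the overview. They are proved in Sections~\ref{sec:moments} and~\ref{sec:smoothing}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $k\ge48$, since otherwise Eq.~\eqref{eq:main} is trivial. Put $\Delta=\dtv(Z+W,Z'+W)$, so that $\Delta\le3/k$ by Lemma~\ref{lem:smoothed}. We have $P=|Z|^2/d$ and $Q=|Z'|^2/d$, so the triangle inequality and Corollary~\ref{cor:unsmooth} give
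\begin{equation}\label{eq:triangle}
\dtv(P,Q)\le\dtv(Z,Z')\le\Pr[\,|Z|\le\sigma\,]+\Delta+\Pr[\,|Z'|\le\sigma\,]\,.
\end{equation}
The density of $Z'$, and hence that of $Z'+W$, is at most $1/\pi$. So the last term is at most $\sigma^2$. For the first term, Markov's inequality gives $\Pr[|W|\le2\sigma]\ge3/4$, and by independence
\begin{equation}
\tfrac34\Pr[\,|Z|\le\sigma\,]\le\Pr[\,|Z+W|\le3\sigma\,]\le\Pr[\,|Z'+W|\le3\sigma\,]+\Delta\le9\sigma^2+\Delta\,.
\end{equation}
Substituting into Eq.~\eqref{eq:triangle}, we get $\dtv(P,Q)\le13\sigma^2+\frac73\Delta\le631/k$.

For $U\sim\CC(l)$, take $k=\lfloor l/(2cn)\rfloor$, with $c$ from Theorem~\ref{thm:design}. If $k\ge2$, then $\CC(l)$ is a $d^{-k}$-approximate $k$-design and Eq.~\eqref{eq:main} gives $\dtv(P,Q)=O(n/l)$. If $k<2$, then $l<4cn$ and that bound is trivial.
\end{proof}

\section{Bounds from moments}\label{sec:moments}

\begin{lemma}\label{lem:char}
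If $|t|^2\le k$, then $|\varphi_Z(t)-\varphi_{Z'}(t)|\le3\,(e/4)^k$.
\end{lemma}

\begin{proof}
Let $m_j=\E|Z|^{2j}$ and $m_j'=\E|Z'|^{2j}$. For $0\le j\le k$, apply the two channels in the definition of a design to $|0^n\rangle\langle0^n|^{\otimes k}$, and measure the projector $|b\rangle\langle b|^{\otimes j}\otimes I^{\otimes(k-j)}$. This shows that $|\E P^j-\E Q^j|\le d^{-k}$. Since $d\ge4$,
\begin{equation}\label{eq:mom}
|m_j-m_j'|\le d^{\,j-k}\le4^{\,j-k}\,.
\end{equation}
By rotation invariance, $\varphi_Z(t)=\E\cos(t\cdot Z)$ and $\E(t\cdot Z)^{2j}=\binom{2j}j(|t|^2/4)^j\,m_j$. Taylor's theorem for the cosine therefore gives
\begin{equation}
\bigg|\varphi_Z(t)-\sum_{j=0}^{k-1}\frac{(-|t|^2/4)^j}{(j!)^2}\,m_j\bigg|\le\frac{(|t|^2/4)^k}{(k!)^2}\,m_k\,,
\end{equation}
and the same holds for $Z'$. By Eq.~\eqref{eq:haar}, $m_k+m_k'\le|m_k-m_k'|+2\,k!$. Subtracting the two expansions and using Eq.~\eqref{eq:mom} and $|t|^2\le k$, we find
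\begin{equation}
|\varphi_Z(t)-\varphi_{Z'}(t)|\le\sum_{j=0}^{k}\frac{(k/4)^j}{(j!)^2}\,4^{\,j-k}+\frac{2\,(k/4)^k}{k!}
\le4^{-k}\bigg(\sum_{j=0}^k\frac{k^j}{j!}+\frac{2k^k}{k!}\bigg)\le3\,(e/4)^k\,.\qedhere
\end{equation}
\end{proof}

\begin{lemma}\label{lem:smoothed}
If $k\ge48$, then $\dtv(Z+W,Z'+W)\le3/k$.
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:W}, the characteristic functions $\varphi_Z\varphi_W$ and $\varphi_{Z'}\varphi_W$ vanish outside the disk $|t|^2\le k$, which has area $\pi k$. By Fourier inversion and Lemma~\ref{lem:char}, the variables $Z+W$ and $Z'+W$ have densities $p$ and $q$ with
\begin{equation}
\|p-q\|_\infty\le\frac{\pi k}{(2\pi)^2}\cdot3\,(e/4)^k\,.
\end{equation}
Use this bound on the disk $|z|^2\le k$. Outside the disk, use $(q-p)_+\le q$ and Markov's inequality, with $\E|Z'+W|^2=1+\sigma^2\le2$. This gives
\begin{equation}
\dtv(Z+W,Z'+W)=\int_{\mathbb C}(q-p)_+\,dz\le\frac34\,k^2(e/4)^k+\frac2k\le\frac3k\,,
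\end{equation}
since $k^3(e/4)^k<1$ for $k\ge48$.
\end{proof}

\section{Smoothing distributions}\label{sec:smoothing}

It remains to show that adding $W$ changes the amplitudes very little.

\begin{lemma}[Convex smoothing]\label{lem:jensen}
Let $V$ be a complex random variable with density $F(|z|^2)$, where $F:[0,\infty)\to[0,\infty)$ is convex and nonincreasing. Let $W$ be independent of $V$, with $\E W=0$ and $\E|W|^2=\sigma^2$. Then, for every Borel set $A\subseteq\mathbb C$,
\begin{equation}\label{eq:jensen}
\Pr[V\in A]-\Pr[V+W\in A]\le\Pr[\,|V|\le\sigma\,]\,.
\end{equation}
\end{lemma}

\begin{proof}
By Jensen's inequality, the density of $V+W$ at $z$ is
\begin{equation}
\E\,F(|z-W|^2)\ge F(\E|z-W|^2)=F(|z|^2+\sigma^2)\,.
\end{equation}
The difference $F(|z|^2)-F(|z|^2+\sigma^2)$ is nonnegative, so the left side of Eq.~\eqref{eq:jensen} is at most its integral over all of $\mathbb C$. With $x=|z|^2$, this integral equals
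\begin{equation}
\pi\int_0^\infty\big(F(x)-F(x+\sigma^2)\big)\,dx=\pi\int_0^{\sigma^2}F(x)\,dx=\Pr[\,|V|\le\sigma\,]\,.\qedhere
\end{equation}
\end{proof}

\begin{corollary}\label{cor:unsmooth}
For both $V=Z$ and $V=Z'$, we have $\dtv(V,V+W)\le\Pr[\,|V|\le\sigma\,]$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:jensen} applies to $Z'$ with $F=F_{d,d}$. For $Z$, condition on $C$. If $v\ne0$, then Eq.~\eqref{eq:jensen} holds conditionally, by the lemma with $F=F_{4,\,d\|v\|^2}$. If $v=0$, it holds because its right side is $1$. Average over $C$ and take the supremum over $A$.
\end{proof}

\section*{Statement of AI Use}
This paper, including its proofs, was written by an AI system.

\begin{thebibliography}{BHH16}

\bibitem[A$^+$19]{Aru19}
F.~Arute et al.
\newblock Quantum supremacy using a programmable superconducting processor.
\newblock \emph{Nature}, 574:505--510, 2019.

\bibitem[B$^+$18]{Boi18}
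S.~Boixo et al.
\newblock Characterizing quantum supremacy in near-term devices.
\newblock \emph{Nature Physics}, 14:595--600, 2018.

\bibitem[BH26]{BH26}
T.~Baer and J.~Haah.
\newblock Random unitary circuits with constant spectral gap.
\newblock arXiv:2607.20919, 2026.

\bibitem[BHH16]{BHH16}
F.~G.~S.~L. Brand\~ao, A.~W. Harrow, and M.~Horodecki.
\newblock Local random quantum circuits are approximate polynomial-designs.
\newblock \emph{Communications in Mathematical Physics}, 346:397--434, 2016.

\bibitem[CS09]{CS09}
M.~Cule and R.~Samworth.
\newblock Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density.
\newblock arXiv:0908.4400, 2009.

\bibitem[DKN10]{DKN10}
I.~Diakonikolas, D.~M. Kane, and J.~Nelson.
\newblock Bounded independence fools degree-2 threshold functions.
\newblock In \emph{Proceedings of FOCS}, 2010.

\bibitem[Ess45]{Ess45}
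C.-G. Esseen.
\newblock Fourier analysis of distribution functions.
\newblock \emph{Acta Mathematica}, 77:1--125, 1945.

\bibitem[HH26]{HH26}
N.~Hunter-Jones and J.~Haferkamp.
\newblock Ideal random quantum circuits pass the LXEB test.
\newblock arXiv:2602.22692, 2026.

\bibitem[Hun26]{Hun26}
S.-H. Hung.
\newblock Random quantum circuits beyond moment matching.
\newblock arXiv:2610.02135, 2026.

\bibitem[KM13]{KM13}
A.~Klivans and R.~Meka.
\newblock Moment-matching polynomials.
\newblock arXiv:1301.0820, 2013.

\bibitem[Mec06]{Mec06}
M.~W. Meckes.
\newblock Gaussian marginals of convex bodies with symmetries.
\newblock arXiv:math/0606073, 2006.

\bibitem[SH26]{SH26}
A.~Sen and N.~Hunter-Jones.
\newblock Local random quantum circuits converge to the Porter-Thomas distribution in polynomial depth.
\newblock arXiv:2610.02125, 2026.

\bibitem[\.ZS00]{ZS00}
K.~\.Zyczkowski and H.-J. Sommers.
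\newblock Truncations of random unitary matrices.
\newblock \emph{Journal of Physics A}, 33:2045--2057, 2000.

\end{thebibliography}

\end{document}
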